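\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\cvx}{cvx}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Res}{Res}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\hat{\mathbf{X}}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uy}{\underline{y}}
\newcommand{\uz}{\underline{z}}
\newcommand{\ud}{\underline{d}}
\newcommand{\uv}{\underline{v}}
\newcommand{\up}{\underline{p}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
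\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Distribution-Free Online Convex Matrix Factorization\\ with Representative Sets of Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex matrix factorization seeks a dictionary whose columns are convex combinations of data samples. The online algorithm of Agarwal, Peng and Milenkovic~\cite{apm} stores a fixed number $N$ of samples per column. Its convergence theorem requires the data distribution to dominate a multiple of the volume on the convex hull of the data, which excludes discrete data and separated clusters. We analyze the same algorithm for every bounded distribution and determine how its accuracy depends on $N$. If the data have affine dimension $r$, then $N=r+1$ suffices to reach stationarity. So does $N=K$ for $K$ strictly convex clusters, and $N=1$ for a convex support, a case that contains the earlier theorem. For every $N$, along a set of times of density one, the limiting Frank--Wolfe gap of a column is at most $aL^2/(2N)$, where $L$ is the diameter of the data and $a$ is the mean squared coefficient of the column. In the worst case, no algorithm can improve these thresholds or the constant $1/2$. We also prove finite-time bounds that do not depend on the dimension. A reweighted and damped version of the algorithm, with $N=O(1/\varepsilon)$, needs $O(\varepsilon^{-4})$ samples to be $\varepsilon$-stationary with respect to all but an $\varepsilon^2$ fraction of the data. The convergence theorem for $N\ge r+1$ extends to Markovian streams.
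\end{abstract}

\section{Introduction}\label{sec:intro}

Matrix factorization (MF) approximates each data sample by a linear combination of a few basis vectors. In convex MF (cvxMF), due to Ding, Li and Jordan~\cite{ding}, each basis vector must itself be a weighted average of samples, so that it can be explained by pointing to actual observations. This requirement is hard to meet in a stream. The online MF method of Mairal, Bach, Ponce and Sapiro~\cite{mairal10} minimizes a quadratic surrogate over a constraint set given in advance. The constraint set of cvxMF is only revealed as the data arrive, and it is too large to store.

Agarwal, Peng and Milenkovic~\cite{apm} proposed to keep a small representative set of samples for each basis vector, and to exchange a stored sample for the new one when this lowers the surrogate. Their method, online cvxMF, was later carried over to network data by Rana et al.~\cite{rana}. The main theorem of~\cite{apm} gives almost sure convergence to stationarity under three assumptions: the surrogates are uniformly strongly convex, the loss is continuously differentiable, and the data distribution $\mu$ has compact support and \emph{bounded skewness},
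\begin{equation}\label{eq:skew}
\mu\bigl(B(s,\up)\bigr)\ \ge\ \kappa\,\vol\bigl(B(s,\up)\bigr)/\vol(C)\qquad\text{for all }\up\in C .
\end{equation}
Here $C$ is the convex hull of the data and $B(s,\up)$ is a ball of small radius $s$ about $\up$. That theorem is presented as matching the guarantee of~\cite{mairal10}, and we read it accordingly: the distance from the dictionary to the set of stationary points tends to zero.

Condition~\eqref{eq:skew} forces the support of $\mu$ to be convex. It therefore fails for every finite dataset, and also for the model of two or more disjoint compact clusters that motivates~\cite{apm}. It ensures that samples eventually fall close to any desired basis vector, and the resulting analysis gains nothing from storing more than one sample per column. It also suffers from the dimension $m$: the rate given in~\cite{apm} is $t^{-2/(m+2)}$, and it concerns only the surrogate.

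We show that~\eqref{eq:skew} can be dropped, and that the limiting behavior is governed by the size $N$ of the representative sets.
\begin{itemize}
\item \textbf{Arbitrary bounded data (Theorem~\ref{thm:main}).} The conclusion of~\cite{apm} holds for the unmodified algorithm, without~\eqref{eq:skew} or differentiability, in each of three cases: the support is convex; it is a union of at most $N$ strictly convex clusters; or its affine dimension is less than $N$. For any support and any $N$, and without strong convexity, the stationarity gap is asymptotically at most an explicit multiple of $1/N$ along a set of times of density one.
\item \textbf{Optimality (Theorem~\ref{thm:lower}).} The thresholds and the constant in front of $1/N$ are the best possible for any method that builds a basis vector from $N$ samples, online or not.
\item \textbf{Dimension-free rates (Theorem~\ref{thm:rate}).} We bound the stationarity gap of the expected loss after $T$ steps, with constants that depend neither on $m$ nor on the shape of $\mu$.
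\item \textbf{Dependent data (Theorem~\ref{thm:markov}).} When $N$ exceeds the affine dimension, convergence persists for uniformly ergodic Markov chains.
\end{itemize}
These results cover both the unrestricted and the cluster-restricted variants of~\cite{apm}.

Two other lines of work are close to ours. The first studies online MF over a known convex set. It includes stochastic majorization--minimization with general weights and proximal surrogates~\cite{mairal13}, Markovian data~\cite{lnb}, and convergence rates~\cite{lyu,al}. These methods minimize over the constraint set, or project onto it, at every step, which is not possible here. The second studies sparse solutions of a \emph{fixed convex} problem over a convex hull. Clarkson~\cite{clarkson}, G\"artner and Jaggi~\cite{gj} and Jaggi~\cite{jaggi} obtained matching upper and lower bounds of order $1/N$ on the duality gap, and Kerdreux, Pedregosa and d'Aspremont~\cite{kpd} analyzed Frank--Wolfe steps toward randomly sampled atoms. From this literature we borrow the idea of discarding the point of least weight and the use of a regular simplex as the extremal example. Our contribution is to show that the exchange rule of~\cite{apm} attains the optimal trade-off when the objective is nonconvex and both the objective and the constraint set are seen only through the stream.

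Section~\ref{sec:model} sets up the problem and Section~\ref{sec:algo} recalls the algorithm. Section~\ref{sec:conv} states the theorems and the lemmas behind them, and Section~\ref{sec:examples} applies them to several data models. All proofs are in the Supplement.

\section{Notation and Problem Formulation}\label{sec:model}

We keep the conventions of~\cite{apm}. Vectors are underlined, matrices are bold, $\D[i]$ is the $i$-th column of $\D$, and $[k]=\{1,\dots,k\}$. We write $\cvx$ for the convex hull of a set or of the columns of a matrix, $\norm{\cdot}$ for the Euclidean or Frobenius norm, and $u_+=\max\{u,0\}$.

Fix $\lambda>0$ and $\lambda_2\ge0$. For a sample $\ux\in\R^m$ and a dictionary $\D\in\R^{m\times k}$, let
\begin{equation}\label{eq:loss}
\ell(\ux,\D)=\min_{\ua\in\R^k}\ \tfrac12\norm{\ux-\D\ua}^2+\lambda\norm{\ua}_1+\tfrac{\lambda_2}{2}\norm{\ua}^2,
\qquad g(\D)=\int\ell(\ux,\D)\,d\mu(\ux).
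\end{equation}
The loss of~\cite{apm} has $\lambda_2=0$, and $\lambda_2>0$ is the variant suggested there to enforce differentiability.

Each sample $\ux_t$ comes with an index $i_t\in[k]$, naming the representative set that it may enter. Let $\mu_i$ be the law of the sample given that the index is $i$. In the unrestricted variant $\mathcal R_u$, the index is uniform and independent of the sample, so $\mu_i=\mu$. In the restricted variant $\mathcal R_r$, it is the true cluster label. Let $\cS_i$ be the support of $\mu_i$, let $L_i$ be its diameter, and let $r_i\le m$ be the dimension of its affine hull. The problem is to minimize $g$ over
\[
\cC=\{\D:\ \D[i]\in\cvx(\cS_i)\text{ for all }i\in[k]\}.
\]

\textbf{Stationarity.} Our data satisfy $\norm{\ux}\le R$. Comparison with $\ua=0$ shows that every minimizer in~\eqref{eq:loss} has $\norm{\ua}_1\le\Lambda:=R^2/(2\lambda)$. Hence $\ell(\ux,\cdot)$ is Lipschitz on bounded sets, uniformly in $\ux$, and $g(\D)-\Lambda^2\norm{\D}^2/2$ is concave. Let $\partial g(\D)$ be the set of matrices $\V$ such that
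\[
g(\D')\le g(\D)+\ip{\V}{\D'-\D}+o(\norm{\D'-\D})\qquad\text{as }\D'\to\D.
\]
By the concavity just noted, this is Clarke's generalized gradient. It equals $\{\nabla g(\D)\}$ wherever $g$ is differentiable. For $\D\in\cC$, the \emph{Frank--Wolfe gap} of column $i$ is
\[
G_i(\D,\V)=\max_{\ux\in\cS_i}\ \ip{\V[i]}{\D[i]-\ux}\ \ge 0 .
\]
We call $\D\in\cC$ \emph{stationary} if some $\V\in\partial g(\D)$ has $G_i(\D,\V)=0$ for all $i$. For differentiable $g$, this is the usual condition that $\ip{\nabla g(\D)}{\D'-\D}\ge0$ for all $\D'\in\cC$.

A finite stream may miss parts of $\cS_i$ that have very small probability. For finite-time statements we therefore use the gap that ignores a fraction $\delta\in(0,1)$ of the data,
\[
G_i^\delta(\D,\V)=\min\Bigl\{\gamma\ge0:\ \mu_i\bigl\{\ux:\ip{\V[i]}{\D[i]-\ux}>\gamma\bigr\}\le\delta\Bigr\}.
\]
The parameter $\delta$ plays the role of the violation probability in scenario optimization~\cite{cc}. Section~\ref{sec:examples} shows that a relaxation of this kind is unavoidable. Both gaps are $L_i$-Lipschitz in $\V[i]$.

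\textbf{The threshold.} Call a compact convex set \emph{strictly convex} if every nonzero linear functional has a unique maximizer on it. Balls, ellipsoids and single points are examples. Let $\nu_i$ be the smallest of the following numbers that applies:
\begin{equation}\label{eq:nu}
\begin{cases}
r_i+1&\text{always},\\
K&\text{if $\cS_i$ is a union of $K$ strictly convex sets},\\
1&\text{if $\cS_i$ is convex}.
\end{cases}
\end{equation}

\section{Online Algorithm}\label{sec:algo}

The algorithm stores representative sets $\X=(\X^{(1)},\dots,\X^{(k)})$. The matrix $\X^{(i)}$ has $N_i\ge1$ columns, all in $\cS_i$. Repetitions are allowed, so any initial set can be padded to a desired size. Given a pair $(\ux,i)$, a \emph{candidate} is either $\X$ itself or the result of replacing one column of $\X^{(i)}$ by $\ux$. A dictionary is \emph{admissible for $(\X,\ux,i)$} if, for some candidate, each of its columns lies in the convex hull of the corresponding representative set.

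\begin{algorithm}[h]
\caption{Online cvxMF of~\cite{apm}, with weight exponent $\beta$ and damping $\rho$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\beta\in[\frac12,1]$, $\rho\ge0$, sets $\X_0$, and $\D_0$ with $\D_0[i]\in\cvx(\X_0^{(i)})$. Put $\A_0=0$, $\B_0=0$.
\FOR{$t=1,2,\dots$}
\STATE Receive $(\ux_t,i_t)$ and put $w_t=t^{-\beta}$.
\STATE Let $\ua_t$ attain the minimum in $\ell(\ux_t,\D_{t-1})$.
\STATE Put $\A_t=(1-w_t)\A_{t-1}+w_t(\ua_t\ua_t^T+\rho\mathbf I)$ and $\B_t=(1-w_t)\B_{t-1}+w_t(\ux_t\ua_t^T+\rho\D_{t-1})$.
\STATE Let $\D_t$ minimize $\frac12\Tr(\D^T\D\A_t)-\Tr(\D^T\B_t)$ over all $\D$ admissible for $(\X_{t-1},\ux_t,i_t)$, and let $\X_t$ be a candidate that makes $\D_t$ admissible.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The choice $\beta=1$, $\rho=0$ is exactly the algorithm of~\cite{apm}. The two extra parameters are standard in stochastic majorization--minimization~\cite{mairal13} and will give faster rates. Neither changes $g$. Ties may be broken by any measurable rule. Step~6 minimizes the surrogate $\hat g_t=(1-w_t)\hat g_{t-1}+w_tq_t$, where $\hat g_1=q_1$ and
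\[
q_t(\D)=\tfrac12\norm{\ux_t-\D\ua_t}^2+\lambda\norm{\ua_t}_1+\tfrac{\lambda_2}2\norm{\ua_t}^2+\tfrac\rho2\norm{\D-\D_{t-1}}^2 .
\]
The \emph{progress} at step $t$ is $P_t=\hat g_t(\D_{t-1})-\hat g_t(\D_t)$. It is nonnegative because $\D_{t-1}$ is admissible.

\section{Convergence Analysis}\label{sec:conv}

We treat the initialization as fixed and write $\cF_t$ for the history up to the end of step $t$. The first assumption below is always in force, together with one of the other two.
\begin{description}
\item[(H.1) Bounded data.] The support of $\mu$ lies in the ball of radius $R$ about the origin, and each index has probability at least $p_{\min}>0$.
\item[(H.2) Independent sampling.] The pairs $(\ux_t,i_t)$ are identically distributed, and $(\ux_{t+1},i_{t+1})$ is independent of $\cF_t$.
\item[(H.3) Markovian sampling.] The pair $(\ux_t,i_t)$ is a fixed function of $Z_t$, where $(Z_t)$ is an $(\cF_t)$-Markov chain. Its $n$-step laws converge to a stationary law $\pi$ in total variation, geometrically fast and uniformly in the starting state. The laws $\mu$ and $\mu_i$ are those induced by $\pi$, and $\ux_t\in\cS_{i_t}$ for all $t$.
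\end{description}
Let $\cE$ be the event that $\liminf_t\lambda_{\min}(\A_t)>0$. The strong convexity assumption of~\cite{apm} implies that $\cE$ occurs, and so does the choice $\rho>0$. Put
\[
b=\begin{cases}1&\text{if }\rho>0,\\ 1/2&\text{if }\rho=0,\end{cases}
\qquad
\theta_i=\begin{cases}0&\text{if }N_i\ge r_i+1,\\ 1/N_i&\text{otherwise},\end{cases}
\qquad
\epsilon_{t,i}=\tfrac12\,\theta_i\,\A_t[i,i]\,L_i^2 .
\]
The letter $c$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $R,\lambda,\lambda_2,\rho,k$ and $p_{\min}$. In particular, they do not depend on $m$ or on the $N_i$.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Assume (H.1), (H.2) and $\beta(1+b)>1$, which includes the case $\beta=1$, $\rho=0$. The following hold almost surely.
\begin{enumerate}
\item[(a)] There is a set $\cT\subseteq\mathbb N$ of density one such that, for every limit point $(\D,\A)$ of $(\D_t,\A_t)_{t\in\cT}$, some $\V\in\partial g(\D)$ satisfies, for all $i\in[k]$,
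\begin{equation}\label{eq:main}
G_i(\D,\V)\le\frac{\A[i,i]\,L_i^2}{2N_i},\qquad\text{and}\qquad G_i(\D,\V)=0\ \text{ if }N_i\ge\nu_i .
\end{equation}
\item[(b)] Suppose that $N_i\ge\nu_i$ for all $i$. On the event $\cE$, the distance from $\D_t$ to the set of stationary points tends to zero along the whole sequence, $g(\D_t)$ converges, and $\norm{\D_{t+1}-\D_t}\to0$.
\end{enumerate}
\end{theorem}

Under~\eqref{eq:skew} the support is convex and $\nu_i=1$, so part~(b) contains the main theorem of~\cite{apm}. In part~(b) the limit points of $\D_t$ form a connected set. Thus $\D_t$ converges to a single point whenever the stationary set is totally disconnected; we do not claim this in general.

The next theorem shows that~\eqref{eq:main} cannot be improved by changing the algorithm.

\begin{theorem}\label{thm:lower}
Let $k=1$, $\lambda\in(0,1)$, $\lambda_2=0$, $r\ge1$ and $\eta\in(0,1)$. There is a distribution on $r+1$ affinely independent points of $\R^{r+1}$ with the following properties. The function $g$ is smooth near $\cC$. For $\ux\in\cS_1$ and $\D\in\cC$, the minimizer $\alpha$ in~\eqref{eq:loss} is unique and bounded away from zero. If $a$ is the largest value of $\alpha^2$, then every convex combination $\D$ of $N\le r$ data points satisfies
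\[
G_1\bigl(\D,\nabla g(\D)\bigr)\ \ge\ (1-\eta)\,\frac{a\,L_1^2}{2N}.
\]
\end{theorem}

In this example $\nu_1=r+1=K$, and $\A_t[1,1]\le a$ when $\rho=0$. So neither $r+1$ nor $K$ can be lowered in~\eqref{eq:nu}, and the constant $1/2$ in~\eqref{eq:main} is optimal for every $N$ below the threshold.

For finite-time bounds we allow the generalized gradient to be taken at a nearby point, as is customary for nonsmooth objectives~\cite{dd}. Define the squared residual
\[
\Res_t(\delta)=\inf_{\tilde\D\in\R^{m\times k},\ \V\in\partial g(\tilde\D)}\Bigl\{\norm{\tilde\D-\D_t}^2+\sum_{i=1}^k\bigl(G_i^\delta(\D_t,\V)-\epsilon_{t,i}\bigr)_+^2\Bigr\}.
\]

\begin{theorem}\label{thm:rate}
Assume (H.1), (H.2) and $\beta(1+b)\ge1$. For all $T\ge1$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=T}^{2T-1}\E\Res_t(\delta)\ \le\ c\Bigl(\frac1{T^{1-\beta}}+\frac1{\delta T}\Bigr).
\end{equation}
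If $\beta=1$ and $\delta T\ge9$, then $\min_{t\le T}\E\Res_t(\delta)\le c/\log(\delta T)$. If $\lambda_2>0$, both bounds hold with $\sum_i\bigl(G_i^\delta(\D_t,\nabla g(\D_t))-\epsilon_{t,i}\bigr)_+^2$ in place of $\Res_t(\delta)$.
\end{theorem}

The first term in~\eqref{eq:rate} is $T^{-1/3}$ for $\rho=0$, $\beta=2/3$, and $T^{-1/2}$ for $\rho>0$, $\beta=1/2$. In the second case, take $N_i\ge\min\{r_i+1,1/\varepsilon\}$, $\delta=\varepsilon^2$ and $T=\lceil\varepsilon^{-4}\rceil$. At a uniformly random time in $[T,2T)$, the gaps and the distance to $\tilde\D$ are then $O(\varepsilon)$ in expectation. This is the same order of sample size as the bound of~\cite{dd} for stochastic gradient methods that can project onto the constraint set. We do not claim that the exponents in~\eqref{eq:rate} are optimal.

\begin{theorem}\label{thm:markov}
Assume (H.1), (H.3), $\beta=1$, and $N_i\ge r_i+1$ for all $i$. Then the conclusions of Theorem~\ref{thm:main}(b) hold almost surely on $\cE$.
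\end{theorem}

The upper bounds rest on four lemmas. Lemma~\ref{lem:exchange} shows that a sample yields progress as soon as it lies in a suitable half-space, however far it is from the optimal basis vector. Lemma~\ref{lem:stable} describes the configurations that no exchange can improve. Lemma~\ref{lem:descent} bounds the total progress and the error of the surrogate, and Lemma~\ref{lem:as} draws the almost sure consequences.

By a \emph{quadratic} we mean a function $f(\D)=\frac12\Tr(\D^T\D\A)-\Tr(\D^T\B)+a_0$ with $\A$ symmetric. We call $\A$ its matrix and use the Euclidean norm $\norm f^2=\norm\A^2+\norm\B^2+a_0^2$. A \emph{state} is a triple $(f,\X,\D)$ in which $f$ is a convex quadratic and $\D[i]\in\cvx(\X^{(i)})$ for all $i$. A state is \emph{stable} if, for all $i$ and all $\ux\in\cS_i$, no dictionary admissible for $(\X,\ux,i)$ has a smaller value of $f$ than $\D$.

\begin{lemma}\label{lem:exchange}
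Let $(f,\X,\D)$ be a state in which $\D$ minimizes $f$ over $\prod_j\cvx(\X^{(j)})$, and let $\A$ be the matrix of $f$. Let $i\in[k]$, $\ux\in\cS_i$ and $\theta\in[\theta_i,1]$. Then some $\D'$ admissible for $(\X,\ux,i)$ satisfies $\norm{\D'-\D}\le\theta L_i$ and
\begin{equation}\label{eq:exchange}
f(\D)-f(\D')\ \ge\ \theta\,\ip{\nabla f(\D)[i]}{\D[i]-\ux}-\tfrac12\theta^2\A[i,i]L_i^2 .
\end{equation}
Consequently, for $t\ge1$ and $i=i_{t+1}$,
\begin{equation}\label{eq:progress}
\bigl(\ip{\nabla\hat g_t(\D_t)[i]}{\D_t[i]-\ux_{t+1}}-\epsilon_{t,i}\bigr)_+^2\ \le\ c\,(P_{t+1}+w_{t+1}^2).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:stable}
If $(f,\X,\D)$ is stable, then~\eqref{eq:main} holds with $\V=\nabla f(\D)$ and with $\A$ the matrix of $f$.
\end{lemma}

The analysis of online MF in~\cite{mairal10} uses the estimate $\norm{\D_{t+1}-\D_t}=O(w_t)$. That estimate is not available here, since one exchange can move the dictionary a long way. We use a potential that needs no bound on the step length. Let $Q_t=\E[q_t\mid\cF_{t-1}]$, with the expectation taken coefficient by coefficient, and define
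\begin{gather*}
\bar g_t=(1-w_t)\bar g_{t-1}+w_tQ_t,\qquad \bar\D_t=(1-w_t)\bar\D_{t-1}+w_t\D_{t-1},\qquad M_t=\hat g_t-\bar g_t,\\
e_t=\bar g_t(\D_t)-g(\D_t),\qquad \Phi_t=\hat g_t(\D_t)-M_t(\bar\D_t).
\end{gather*}
No initial values are needed, because $w_1=1$. The noise $M_t$ enters the potential at the averaged dictionary $\bar\D_t$, which is predictable and moves slowly whatever $\D_t$ does.

\begin{lemma}\label{lem:descent}
Assume (H.1) and (H.2). For $t\ge1$, we have $\bar g_t\ge g$ on $\R^{m\times k}$, $\E\norm{M_t}^2\le cw_t$, $|\Phi_t|\le c$, and
\begin{equation}\label{eq:descent}
\E[\Phi_{t+1}+P_{t+1}\mid\cF_t]\ \le\ \Phi_t-\tfrac12w_{t+1}e_t+c\,w_{t+1}\norm{M_t}^{2b}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:as}
Under the assumptions of Theorem~\ref{thm:main}, almost surely:
\begin{enumerate}
\item[P1)] $\norm{M_t}\to0$;
\item[P2)] $\hat g_t(\D_t)$ converges and $\sum_tw_{t+1}e_t<\infty$;
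\item[P3)] every limit point of $(\hat g_t,\X_t,\D_t)$ is a stable state.
\end{enumerate}
\end{lemma}

Claim P3 and Lemma~\ref{lem:stable} bound the gaps of every limiting surrogate. Claims P1 and P2 show that along $\cT$ the limiting surrogate touches $g$ from above, which transfers these bounds to $g$.

\section{Examples}\label{sec:examples}

The examples below are analytic; we report no experiments. All of them concern the variant $\mathcal R_u$.

\textbf{Truncated Gaussian Mixtures.} Suppose that each of $K$ components is truncated to a ball or an ellipsoid. Then $\nu_i\le K$ in every dimension, whether or not the components overlap. For five-component mixtures such as those simulated in~\cite{apm}, with truncation to balls, five stored samples per column suffice for Theorem~\ref{thm:main}(b). Condition~\eqref{eq:skew} fails for such a mixture unless the union of the balls is convex.

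\textbf{Finite Datasets.} Let $\mu$ be uniform on $n$ points, so that $\cC$ is the constraint set of batch cvxMF. Then $G_i^\delta=G_i$ for $\delta=1/(2n)$. With $\rho>0$ and $\beta=1/2$, Theorem~\ref{thm:rate} bounds the residual for the full gap by $c(T^{-1/2}+n/T)$. If the points are produced by an irreducible aperiodic chain on a finite state space, Theorem~\ref{thm:markov} applies.

\textbf{Data with Bounded Skewness.} Apply~\eqref{eq:skew} to a ball of mass greater than $\delta$ about a maximizer in the definition of $G_i$. This gives $G_i\le G_i^\delta+O(\delta^{1/m})\norm{\V[i]}$. Take $N_i\ge m+1$, $\rho,\lambda_2>0$, $\beta=1/2$ and $\delta=T^{-m/(m+2)}$. The average of $\E\,G_i(\D_t,\nabla g(\D_t))^2$ over $[T,2T)$ is then $O(T^{-1/2}+T^{-2/(m+2)})$, where the constant now also depends on $\kappa$, $m$ and $C$.

\textbf{A Rare Point.} Let $m=k=1$, $\lambda\in(0,1)$, $\lambda_2=0$ and $\delta<1/2$. Give the point $2$ mass $2\delta$ and the point $1$ the remaining mass. With probability at least $1-2\delta n$, the first $n$ samples all equal $1$. Any cvxMF method that has seen only these samples must output $\D=1$. Since $g'(1)=-\lambda\int(x-\lambda)\,d\mu(x)$, its gap $G_1^\delta$ is at least $\lambda(1-\lambda)$. Thus $\Omega(1/\delta)$ samples are necessary, and the full gap $G_1$ admits no rate that is uniform over bounded distributions.

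\appendix
\section*{Supplement}

Every dictionary in $\cC$ has norm at most $\sqrt kR$, and $\norm{\ua_t}\le\Lambda$. Hence $q_t$, $Q_t$, $\hat g_t$, $\bar g_t$ and $M_t$ have norm at most $c$, and
\begin{equation}\label{eq:basic}
\norm{\hat g_{t+1}-\hat g_t}\le c\,w_{t+1},\qquad |f(\D)|+\norm{\nabla f(\D)}\le c\norm f
\end{equation}
for every quadratic $f$ and every $\D\in\cC$. In particular, the states $(\hat g_t,\X_t,\D_t)$ stay in a compact set of states.

\section{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Write $\ud=\D[i]$ and $\uv=\nabla f(\D)[i]$. Replacing column $i$ by $\ud'$ changes $f$ by
\begin{equation}\label{eq:column}
\ip{\uv}{\ud'-\ud}+\tfrac12\A[i,i]\norm{\ud'-\ud}^2 .
\end{equation}
So for~\eqref{eq:exchange} it suffices to find an admissible column $\ud'$ with
\[
\ip{\uv}{\ud'-\ud}=\theta\ip{\uv}{\ux-\ud}\qquad\text{and}\qquad\norm{\ud'-\ud}\le\theta L_i.
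\]

Suppose first that $N_i\ge r_i+1$. By Carath\'eodory's theorem, every point in the convex hull of $\ux$ and the columns of $\X^{(i)}$ is a convex combination of at most $N_i$ of these $N_i+1$ points. Every such point is therefore admissible, and we take $\ud'=\ud+\theta(\ux-\ud)$.

Otherwise $\theta\ge1/N_i$. Write $\ud=\sum_jp_j\uy_j$ as a convex combination of the columns $\uy_j$ of $\X^{(i)}$. By optimality, the numbers $\ip{\uv}{\uy_j-\ud}$ are nonnegative. Their weighted sum is zero, so
\begin{equation}\label{eq:slack}
p_j\ip{\uv}{\uy_j-\ud}=0\qquad\text{for all }j.
\end{equation}
Choose $l$ with $p_l\le1/N_i$, and then $s\in[0,1]$ with $(1-s)p_l+s=\theta$. Put
\[
\ud'=(1-s)\bigl(\ud+p_l(\ux-\uy_l)\bigr)+s\ux .
\]
This is a convex combination of $\ux$ and the $\uy_j$ with $j\ne l$, so it is admissible. Moreover, $\ud'-\ud=(1-s)p_l(\ux-\uy_l)+s(\ux-\ud)$. This vector has norm at most $\theta L_i$, and by~\eqref{eq:slack} its inner product with $\uv$ is $\theta\ip{\uv}{\ux-\ud}$. This proves~\eqref{eq:exchange}.

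Now apply~\eqref{eq:exchange} to the state $(\hat g_t,\X_t,\D_t)$, which meets the hypothesis by Step~6. Let $\gamma$ be the inner product in~\eqref{eq:progress}, and let $h=\A_t[i,i]L_i^2$. By~\eqref{eq:basic}, $\hat g_{t+1}-\hat g_t$ is $cw_{t+1}$-Lipschitz on $\cC$. Hence, for a constant $c_0$,
\[
P_{t+1}\ge\hat g_{t+1}(\D_t)-\hat g_{t+1}(\D')\ge\theta(\gamma-c_0w_{t+1})-\tfrac12h\theta^2\qquad\text{for all }\theta\in[\theta_i,1].
\]
Put $u=\gamma-c_0w_{t+1}-\epsilon_{t,i}$, and let $c_1$ be a constant upper bound on both $h$ and $u$. If $u>0$, choose $\theta=\max\{\theta_i,u/c_1\}$. Then $h(\theta-\theta_i)\le u$, so
\[
P_{t+1}\ge\theta\bigl(u-\tfrac12h(\theta-\theta_i)\bigr)\ge\tfrac12\theta u\ge u^2/(2c_1).
\]
In all cases $u_+^2\le2c_1P_{t+1}$, which gives~\eqref{eq:progress}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
A stable state meets the hypothesis of Lemma~\ref{lem:exchange}, because $\X$ is itself a candidate. Fix $i$ and keep the notation $\ud,\uv,\uy_j,p_j$. Put $u(\ux)=\ip{\uv}{\ud-\ux}$, and let $\ux^\star\in\cS_i$ attain $\gamma=\max_{\cS_i}u=G_i(\D,\V)$. Stability and~\eqref{eq:exchange} give $\gamma\le\frac12\theta\A[i,i]L_i^2$ for every positive $\theta\in[\theta_i,1]$. Taking $\theta=1/N_i$ proves the first bound in~\eqref{eq:main}. If $N_i\ge r_i+1$, letting $\theta\downarrow0$ gives $\gamma=0$.

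For the other two cases of~\eqref{eq:nu}, suppose that $\gamma>0$, so that $\uv\ne0$. We make two observations.

First, every $p_l$ is positive. Otherwise we could replace $\uy_l$ by $\ux^\star$ and move $\ud$ slightly toward $\ux^\star$, which lowers $f$ by~\eqref{eq:column}. This holds for every representation of $\ud$, so the $\uy_l$ are distinct. By~\eqref{eq:slack}, $u(\uy_l)=0$ for all $l$.

Second, $u\le0$ on every convex subset of $\cS_i$ that contains some $\uy_l$. Indeed, suppose that such a subset contains $\uz$ with $u(\uz)>0$. For $s\in(0,1)$, the point $\uy_l+s(\uz-\uy_l)$ lies in $\cS_i$. Substituting it for $\uy_l$, with the same weights, changes $f$ by $-sp_lu(\uz)+O(s^2)$. This is negative for small $s$, contrary to stability.

If $\cS_i$ is convex, the second observation contradicts $u(\ux^\star)>0$. Suppose instead that $\cS_i$ is a union of $K$ strictly convex sets. If one of them contains $\uy_l$, then $\uy_l$ is the unique maximizer of $u$ on that set. The set therefore contains neither $\ux^\star$ nor any other $\uy_j$. Hence $K\ge N_i+1$. So $N_i\ge K$ forces $\gamma=0$.
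\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
For every $\D$ we have $q_t(\D)\ge\ell(\ux_t,\D)+\frac\rho2\norm{\D-\D_{t-1}}^2$, with equality at $\D_{t-1}$. Take conditional expectations, first for $\D$ in a countable dense set and then for all $\D$ by continuity. By (H.2),
\[
Q_t(\D)\ge g(\D)+\tfrac\rho2\norm{\D-\D_{t-1}}^2,\qquad Q_t(\D_{t-1})=g(\D_{t-1}).
\]
The function $\bar g_t$ is a convex combination of $Q_1,\dots,Q_t$, and $\bar\D_t$ is the same combination of $\D_0,\dots,\D_{t-1}$. Thus $\bar\D_t\in\cC$, and Jensen's inequality gives $\bar g_t(\D)\ge g(\D)+\frac\rho2\norm{\D-\bar\D_t}^2$. In particular,
\begin{equation}\label{eq:e}
e_t\ge\tfrac\rho2\norm{\D_t-\bar\D_t}^2\ge0 .
\end{equation}
The bound $|\Phi_t|\le c$ follows from~\eqref{eq:basic}.

Write $w=w_{t+1}$. We have $M_{t+1}=(1-w)M_t+w(q_{t+1}-Q_{t+1})$, and $q_{t+1}-Q_{t+1}$ is bounded with conditional mean zero. Therefore
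\begin{equation}\label{eq:M}
\E[\norm{M_{t+1}}^2\mid\cF_t]\le(1-w)^2\norm{M_t}^2+cw^2 .
\end{equation}
Since $(t+1)^\beta-t^\beta\le1$, we have $(1-w)w_t\le w$, and so $(1-w)^2w_t+w^2\le w$. Induction now gives $\E\norm{M_t}^2\le cw_t$.

By definition, $\hat g_{t+1}(\D_{t+1})+P_{t+1}=(1-w)\hat g_t(\D_t)+wq_{t+1}(\D_t)$. The conditional mean of $q_{t+1}(\D_t)$ is $g(\D_t)=\hat g_t(\D_t)-M_t(\D_t)-e_t$. Hence
\[
\E[\hat g_{t+1}(\D_{t+1})+P_{t+1}\mid\cF_t]=\hat g_t(\D_t)-we_t-wM_t(\D_t).
\]
Since $\bar\D_{t+1}$ is $\cF_t$-measurable, $\E[M_{t+1}(\bar\D_{t+1})\mid\cF_t]=(1-w)M_t(\bar\D_{t+1})$. Subtracting gives
\[
\E[\Phi_{t+1}+P_{t+1}\mid\cF_t]=\Phi_t-we_t+\bigl[M_t(\bar\D_t)-M_t(\bar\D_{t+1})\bigr]+w\bigl[M_t(\bar\D_{t+1})-M_t(\D_t)\bigr].
\]
We have $\norm{\bar\D_{t+1}-\bar\D_t}=w\norm{\D_t-\bar\D_t}$ and $\norm{\bar\D_{t+1}-\D_t}\le\norm{\D_t-\bar\D_t}$. By~\eqref{eq:basic}, the last two terms sum to at most $cw\norm{M_t}\norm{\D_t-\bar\D_t}$. If $\rho=0$, this is at most $cw\norm{M_t}$. If $\rho>0$, Young's inequality and~\eqref{eq:e} bound it by $\frac12we_t+cw\norm{M_t}^2$. Both cases give~\eqref{eq:descent}.
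\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:as}]
We use the Robbins--Siegmund theorem~\cite{rs} in the following form. Let $Y_t,U_t,W_t$ be nonnegative and adapted, with $\E[Y_{t+1}\mid\cF_t]\le Y_t-U_t+W_t$ and $\sum_tW_t<\infty$ almost surely. Then almost surely $Y_t$ converges and $\sum_tU_t<\infty$.

\emph{P1.} Since $\beta>1/2$, inequality~\eqref{eq:M} shows that $\norm{M_t}^2$ converges almost surely. Its expectation tends to zero, so the limit is zero by Fatou's lemma.

\emph{P2.} By Jensen's inequality, $\sum_tw_{t+1}\E\norm{M_t}^{2b}\le c\sum_tt^{-\beta(1+b)}<\infty$. Apply the theorem to~\eqref{eq:descent}, with $Y_t=\Phi_t+c$. Almost surely, $\Phi_t$ converges and
\begin{equation}\label{eq:sums}
\sum_t\bigl(w_{t+1}e_t+\E[P_{t+1}\mid\cF_t]\bigr)<\infty .
\end{equation}
By P1, $\hat g_t(\D_t)=\Phi_t+M_t(\bar\D_t)$ also converges.

\emph{P3.} For a state $\sigma=(f,\X,\D)$ and a point $\ux\in\cS_i$, let
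\[
\psi(\sigma,\ux,i)=f(\D)-\min\{f(\D'):\D'\text{ admissible for }(\X,\ux,i)\}\ \ge0 .
\]
Parametrize $\D'$ by the choice of candidate and by the convex weights. The minimum is then taken over a fixed compact set, so $\psi$ is continuous in $(\sigma,\ux)$. By dominated convergence, $\Psi(\sigma)=\sum_i\int\psi(\sigma,\ux,i)\,d\mu_i(\ux)$ is continuous.

Let $\sigma_t=(\hat g_t,\X_t,\D_t)$. By~\eqref{eq:basic}, $P_{t+1}\ge\psi(\sigma_t,\ux_{t+1},i_{t+1})-cw_{t+1}$. Hence
\[
p_{\min}\Psi(\sigma_t)\le\E[P_{t+1}\mid\cF_t]+cw_{t+1},
\]
and the right side tends to zero by~\eqref{eq:sums}. Every limit point $\sigma$ thus has $\Psi(\sigma)=0$. A nonnegative continuous function with zero $\mu_i$-integral vanishes on the support $\cS_i$. Therefore $\sigma$ is stable.
\end{proof}

\section{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a sample path on which the claims of Lemma~\ref{lem:as} hold and $\bar g_t\ge g$ for all $t$.

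(a) By P2, there are positive numbers $\omega_t\to\infty$ with $\sum_t\omega_tw_{t+1}e_t<\infty$. Let $\cT=\{t:e_t\le1/\omega_t\}$. Then $e_t\to0$ along $\cT$, and
\begin{equation}\label{eq:exceptional}
\sum_{t\notin\cT}w_{t+1}<\infty .
\end{equation}
Since $w_{t+1}\ge1/(t+1)$, Kronecker's lemma shows that $\cT$ has density one.

Let $(\D,\A)$ be a limit point along $\cT$. After passing to a further subsequence, $(\hat g_t,\X_t,\D_t)$ tends to a state $(f,\X,\D)$ in which $f$ has matrix $\A$. By P1, also $\bar g_t\to f$. Thus $f\ge g$ everywhere, and $f(\D)=g(\D)$ because $e_t\to0$. It follows that $\V=\nabla f(\D)$ belongs to $\partial g(\D)$. The state is stable by P3, so Lemma~\ref{lem:stable} gives~\eqref{eq:main}.

(b) Let $(f,\D)$ be any limit point of $(\hat g_t,\D_t)$. By P3 and Lemma~\ref{lem:stable}, all the gaps $G_i(\D,\nabla f(\D))$ vanish. On $\cE$, the function $f$ is strictly convex. Hence
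\begin{equation}\label{eq:unique}
\text{for every limit point $(f,\D)$ of $(\hat g_t,\D_t)$, $\D$ is the unique minimizer of $f$ on $\cC$.}
\end{equation}
Suppose that $(\hat g_{t_j},\D_{t_j})\to(f,\D)$, and let $s_j$ be the least element of $\cT$ with $s_j\ge t_j$. By~\eqref{eq:basic} and~\eqref{eq:exceptional},
\[
\norm{\hat g_{s_j}-\hat g_{t_j}}\le c\sum_{t\notin\cT,\ t\ge t_j}w_{t+1}\to0 .
\]
Thus $\hat g_{s_j}\to f$, and $\D_{s_j}\to\D$ by~\eqref{eq:unique} and compactness. So $(f,\D)$ is also a limit point along $\cT$. As in~(a), $f(\D)=g(\D)$ and $\nabla f(\D)\in\partial g(\D)$. Since $\D$ minimizes $f$ on $\cC$, it is stationary.

All limit points of $\D_t$ are therefore stationary, and compactness gives the first assertion. We have also shown that $\hat g_t(\D_t)-g(\D_t)\to0$, so $g(\D_t)$ converges by P2. Finally, $\hat g_{t_j+1}\to f$, so~\eqref{eq:unique} gives $\D_{t_j+1}\to\D$. This holds along every convergent subsequence, and hence $\norm{\D_{t+1}-\D_t}\to0$.
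\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=r+1$. Let $\underline e_1,\dots,\underline e_n$ be the standard basis of $\R^n$ and let $\underline1$ be their sum. For $s>0$ with $s^2<1-\lambda$, let $\mu$ be uniform on the points
\[
\uy_j=\underline1/\sqrt n+s(\underline e_j-\underline1/n),\qquad j\in[n].
\]
They are affinely independent, and $L_1^2=2s^2$. Their convex combination with weight vector $\up$ is $\ud=\underline1/\sqrt n+\uz$, where $\uz=s(\up-\underline1/n)$ is orthogonal to $\underline1$ and has norm at most $s$. We have $\norm{\ud}^2=1+\norm{\uz}^2$ and $\ip{\uy_j}{\ud}=1+s\uz[j]>\lambda$. The minimizer in~\eqref{eq:loss} and the loss are therefore
\[
\alpha=\frac{\ip{\uy_j}{\ud}-\lambda}{\norm{\ud}^2}\ge\frac{1-\lambda-s^2}{1+s^2},\qquad
\ell(\uy_j,\ud)=\frac{\norm{\uy_j}^2}{2}-\frac{(\ip{\uy_j}{\ud}-\lambda)^2}{2\norm{\ud}^2}.
\]
The formula for $\ell$ remains valid in a neighborhood of $\cC$, so $g$ is smooth there. Averaging over $j$ gives, on $\cC$,
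\[
g(\ud)=\text{const}-\frac{(1-\lambda)^2+s^2\norm{\uz}^2/n}{2(1+\norm{\uz}^2)}.
\]
Hence the component of $\nabla g(\ud)$ orthogonal to $\underline1$ is $h\uz$, where
\[
h=\frac{(1-\lambda)^2-s^2/n}{(1+\norm{\uz}^2)^2}.
\]
As $s\to0$, both $h$ and $\alpha^2$ tend to $(1-\lambda)^2$, uniformly in $\up$ and $j$. Fix $s$ so small that $h\ge(1-\eta)a$ on $\cC$.

If $\up$ has at most $N\le r$ nonzero entries, then $\norm{\up}^2\ge1/N$, and $\up[j]=0$ for some $j$. For this $j$,
\[
\ip{\nabla g(\ud)}{\ud-\uy_j}=hs^2\ip{\up-\underline1/n}{\up-\underline e_j}=hs^2\norm{\up}^2\ge(1-\eta)\frac{aL_1^2}{2N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Step 1: the gap of the surrogate.} Let $\gamma_i=G_i^\delta(\D_t,\nabla\hat g_t(\D_t))$. If $\gamma_i>0$, then by its minimality the set of $\ux$ with $\ip{\nabla\hat g_t(\D_t)[i]}{\D_t[i]-\ux}\ge\gamma_i$ has $\mu_i$-measure at least $\delta$. Given $\cF_t$, the probability that $i_{t+1}=i$ and that $\ux_{t+1}$ lies in this set is at least $p_{\min}\delta$. Put $\gamma_i'=(\gamma_i-\epsilon_{t,i})_+$. On that event, \eqref{eq:progress} gives $cP_{t+1}\ge(\gamma_i')^2-cw_{t+1}^2$. Since $P_{t+1}\ge0$ always, we obtain
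\begin{equation}\label{eq:step1}
\sum_i(\gamma_i')^2\le\frac c\delta\,\E[P_{t+1}\mid\cF_t]+cw_{t+1}^2 .
\end{equation}

\emph{Step 2: a nearby generalized gradient.} The function $\varphi(\D)=\bar g_t(\D)-g(\D)+\frac12\norm{\D-\D_t}^2$ is continuous and at least $\frac12\norm{\D-\D_t}^2$. It therefore has a minimizer $\tilde\D$ on $\R^{m\times k}$, and
\[
\norm{\tilde\D-\D_t}^2\le2\varphi(\D_t)=2e_t.
\]
The smooth function $\bar g_t+\frac12\norm{\cdot-\D_t}^2-\varphi(\tilde\D)$ lies above $g$ and agrees with it at $\tilde\D$. Hence $\V=\nabla\bar g_t(\tilde\D)+\tilde\D-\D_t$ belongs to $\partial g(\tilde\D)$. Moreover,
\[
\norm{\V-\nabla\hat g_t(\D_t)}\le c\sqrt{e_t}+c\norm{M_t}.
\]
Combining this with~\eqref{eq:step1} and the Lipschitz property of $G_i^\delta$ yields
\begin{equation}\label{eq:res}
\E\Res_t(\delta)\le c\bigl(\E e_t+w_t+\delta^{-1}\E P_{t+1}\bigr).
\end{equation}
The residual is measurable, being an infimum of continuous functions of $(\D_t,\A_t)$.

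\emph{Step 3: summation.} Take expectations in~\eqref{eq:descent} and telescope. For every interval $I$ of positive integers,
\begin{equation}\label{eq:telescope}
\sum_{t\in I}\bigl(\E P_{t+1}+w_{t+1}\E e_t\bigr)\le c+c\sum_{t\in I}t^{-\beta(1+b)}.
\end{equation}
For $I=[T,2T)$, the right side is at most $c$, and $w_{t+1}\ge(2T)^{-\beta}$. Averaging~\eqref{eq:res} over $I$ gives the bound $c\bigl(T^{\beta-1}+T^{-\beta}+(\delta T)^{-1}\bigr)$. Since $\beta\ge1/2$, this proves~\eqref{eq:rate}.

For $\beta=1$, take $I=[\lceil1/\delta\rceil,T]$. The right side of~\eqref{eq:telescope} is again at most $c$, and $w_{t+1}\le\delta$ on $I$. Multiplying~\eqref{eq:res} by $w_{t+1}$ and summing gives $\sum_{t\in I}w_{t+1}\E\Res_t(\delta)\le c$. When $\delta T\ge9$, we also have $\sum_{t\in I}w_{t+1}\ge\log(\delta T/3)\ge\frac12\log(\delta T)$. This proves the second bound.

\emph{Step 4: the case $\lambda_2>0$.} The minimizer $\ua(\D)$ in~\eqref{eq:loss} is now unique, and Danskin's theorem gives $\nabla_\D\ell(\ux,\D)=(\D\ua(\D)-\ux)\ua(\D)^T$. By $\lambda_2$-strong convexity,
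\[
\lambda_2\norm{\ua(\D)-\ua(\D')}\le\norm{(\D^T\D-\D'^T\D')\ua(\D)-(\D-\D')^T\ux}.
\]
So $\nabla g$ exists and is $c$-Lipschitz on any fixed ball of constant radius. Since $e_t\le c$, such a ball contains both $\D_t$ and $\tilde\D$. Thus $\norm{\nabla g(\D_t)-\V}\le c\sqrt{e_t}$, and~\eqref{eq:res} holds for the modified residual. Step~3 is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
In this proof, constants may also depend on $m$ and on the chain. Lemma~\ref{lem:exchange} holds on every sample path, so it remains available. Let $g_t=\frac1t\sum_{n\le t}\ell(\ux_n,\cdot)$. Then $\hat g_t\ge g_t$ on $\R^{m\times k}$. Put
\[
e_t'=\hat g_t(\D_t)-g_t(\D_t)\ge0,\qquad \zeta_t=\sup_\cC|g_t-g|.
\]

\emph{Step 1: the empirical loss.} We use the Poisson equation, a standard device in stochastic approximation~\cite{bmp}. For $\D\in\cC$, let
\[
H(z,\D)=\sum_{n\ge1}\bigl(\E[\ell(\ux_n,\D)\mid Z_0=z]-g(\D)\bigr).
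\]
By (H.3), $H$ is bounded and Lipschitz in $\D$, uniformly in $z$. By the Markov property,
\[
\xi_{t+1}(\D)=\ell(\ux_{t+1},\D)-g(\D)+H(Z_{t+1},\D)-H(Z_t,\D)
\]
is a bounded martingale difference whenever $\D\in\cC$ is $\cF_t$-measurable. Summing it for fixed $\D$ gives $\E|g_t(\D)-g(\D)|\le ct^{-1/2}$. Using an $\eta$-net of $\cC$, we get $\E\zeta_t\le c(\eta+\eta^{-mk}t^{-1/2})$ for $\eta\in(0,1]$. The choice $\eta=t^{-1/(2mk+2)}$ shows that $\sum_tw_{t+1}\zeta_t<\infty$ almost surely. In addition, the ergodic theorem and the uniform local Lipschitz property of $\ell$ show that, almost surely, $g_t\to g$ uniformly on bounded subsets of $\R^{m\times k}$.

\emph{Step 2: the total progress is finite.} Let $\Phi_t'=\hat g_t(\D_t)+w_{t+1}H(Z_t,\D_t)$, which is bounded. With $w=w_{t+1}$,
\begin{align*}
\Phi_{t+1}'-\Phi_t'&=-P_{t+1}+w\bigl(g(\D_t)-\hat g_t(\D_t)\bigr)+w\xi_{t+1}(\D_t)\\
&\qquad+w_{t+2}H(Z_{t+1},\D_{t+1})-wH(Z_{t+1},\D_t)\\
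&\le-P_{t+1}-we_t'+w\zeta_t+w\xi_{t+1}(\D_t)+cw\norm{\D_{t+1}-\D_t}+cw^2 .
\end{align*}
The series $\sum_tw_{t+1}\xi_{t+1}(\D_t)$ is a martingale bounded in $L^2$, so it converges almost surely.

On $\cE$, there is a path-dependent $\kappa_1>0$ with $\A_t\succeq\kappa_1\mathbf I$ for all large $t$. Since $N_i\ge r_i+1$, Carath\'eodory's theorem shows, as in Lemma~\ref{lem:exchange}, that the dictionaries admissible at step $t+1$ form a convex set. This set contains $\D_t$, and $\D_{t+1}$ minimizes $\hat g_{t+1}$ on it. For large $t$ it follows that
\[
P_{t+1}\ge\tfrac{\kappa_1}2\norm{\D_{t+1}-\D_t}^2,\qquad\text{and so}\qquad cw\norm{\D_{t+1}-\D_t}\le\tfrac12P_{t+1}+c^2w^2/\kappa_1 .
\]
Thus $\Phi'_{t+1}-\Phi'_t+\frac12P_{t+1}+we'_t$ is bounded above by the terms of a convergent series. Consequently, almost surely on $\cE$, the sequence $\hat g_t(\D_t)$ converges and $\sum_t(P_{t+1}+w_{t+1}e_t')<\infty$. In particular, $P_t\to0$ and $\norm{\D_{t+1}-\D_t}\to0$.

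\emph{Step 3: the surrogate is asymptotically minimized.} Let $\Delta_t=\hat g_t(\D_t)-\min_\cC\hat g_t$. By~\eqref{eq:basic}, $\Delta_{t+1}\le\Delta_t+c/t$.

Fix $\eta>0$, and cover each $\cS_i$ by finitely many open balls of radius $\eta$ centered in $\cS_i$. For each such ball, the event that the index is $i$ and the sample lies in the ball has positive $\pi$-probability. Call $\tau$ \emph{good} if each of these finitely many events occurs during steps $\tau+1,\dots,\tau+n$. By (H.3), we can fix $n$ and $q>0$ so that every $\tau$ is good with probability at least $q$ given $\cF_\tau$. Considering disjoint windows and using the Borel--Cantelli lemma, we find that almost surely, for all large $t$, the interval $[t-\sqrt t,t]$ contains a good time.

Let $\tau$ be good and let $\uy\in\cS_i$. Some $s\in[\tau,\tau+n)$ has $i_{s+1}=i$ and $\norm{\ux_{s+1}-\uy}\le2\eta$. Since $\epsilon_{s,i}=0$, inequality~\eqref{eq:progress} and Step~2 give
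\[
\ip{\nabla\hat g_s(\D_s)[i]}{\D_s[i]-\ux_{s+1}}\le o(1)\qquad\text{as }\tau\to\infty.
\]
Also $\norm{\D_s-\D_\tau}+\norm{\hat g_s-\hat g_\tau}=o(1)$. These estimates are uniform in $\uy$, so $G_i(\D_\tau,\nabla\hat g_\tau(\D_\tau))\le c\eta+o(1)$. By convexity, $\Delta_\tau$ is at most the sum of these gaps. Taking a good $\tau\in[t-\sqrt t,t]$, we get
\[
\Delta_t\le\Delta_\tau+ct^{-1/2}\le c\eta+o(1).
\]
Letting $\eta\to0$ along a sequence shows that $\Delta_t\to0$. This proves~\eqref{eq:unique}.

\emph{Step 4: conclusion.} Define $\cT$ from $e_t'$ as in the proof of Theorem~\ref{thm:main}(a), so that~\eqref{eq:exceptional} holds. By Step~1, every limit point $(f,\D)$ along $\cT$ satisfies $f\ge g$ and $f(\D)=g(\D)$. These facts, together with~\eqref{eq:unique} and the convergence of $\hat g_t(\D_t)$, are all that the rest of the proof of Theorem~\ref{thm:main}(b) uses.
\end{proof}

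\end{document}
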